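\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=15.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Independence Properties of Flexible-bandwidth Needlets\\ for Non-Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint high-frequency law of needlet coefficients at fixed points of $\Sd$, $d\geq 2$, for isotropic fields of finite variance, with no assumption of Gaussianity or of regularity of the power spectrum. We prove that asymptotic independence of all non-antipodal pairs implies asymptotic joint independence at $x_1,\dots,x_k$ whenever these points are linearly independent and do not form an orthonormal basis of $\R^{d+1}$. If the bandwidths diverge, the implication fails, along a subsequence of levels, for every other configuration. We then show that narrow bands have a property which standard needlets lack. For even $d$, the scale sequence satisfies $S_{j+1}/S_j\to1$ if and only if, for every field and any $k\leq 2d$ points in general position, each normalized coefficient is asymptotically uncorrelated with all bounded continuous functions of the others. The main analytic result is a complete description of the configurations for which the product $\prod_i u_i(gx_i)$, $g\in SO(d+1)$, depends weakly continuously on the bounded functions $u_i$. No rates of convergence are obtained.
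\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} Needlets, non-Gaussian spherical fields, high-frequency independence, compensated compactness, functional equations.
\item \textbf{AMS Classification:} 60G60; 42C40, 43A85, 62M40.
\end{itemize}

\section{Introduction}

Needlets were introduced in \cite{NPW}. Much of their use in statistics rests on the discovery in \cite{BKMP} that the needlet coefficients of an isotropic field become uncorrelated at high frequency; see also \cite{LM}. Durastanti, Marinucci and Todino \cite{DMT} extended this property to windows of flexible width and to oscillating power spectra, in order to justify inference from a single realization for a larger class of models. The resulting bandwidth regimes were studied further in \cite{D}.

Statistical procedures need more than uncorrelation, and the passage to independence is usually made by assuming that the field is Gaussian. Beyond that case the literature treats particular models, such as Gaussian-subordinated fields \cite{MP} and Poisson fields \cite{CD}. Two questions are then natural. How much independence is forced by isotropy alone? And does the choice of bandwidth matter for it? We answer the first question by an exact geometric criterion on the observation points. For the second, we show that shrinking relative bandwidth is equivalent to a nonlinear form of uncorrelation on even-dimensional spheres.

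\subsection{Some Background and Notation}

Throughout, $d\geq2$ and $G=SO(d+1)$. The invariant measures $dx$ on $\Sd$ and $dg$ on $G$ have mass one, and $|A|$ is the measure of a set $A$. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, of dimension $N_\ell$, on which $-\Delta=\mu_\ell:=\ell(\ell+d-1)$. The projection $u\mapsto u_\ell$ onto $\mathcal H_\ell$ has kernel $Z_\ell(x,y)=N_\ell P_\ell(\langle x,y\rangle)$, where $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. We shall use the Funk--Hecke formula, for real $u,v\in L^2(\Sd)$, and a classical bound \cite[Chapter 7]{Sz}:
\begin{gather}
\int_G u(gx)v(gy)\,dg=\sum_{\ell\geq0}P_\ell(\langle x,y\rangle)\langle u_\ell,v_\ell\rangle,\label{FH}\\
|P_\ell(\cos\theta)|\leq C(1+\ell\sin\theta)^{-1/2},\qquad 0\leq\theta\leq\pi .\label{decay}
\end{gather}

We need only part of the conditions imposed on the windows in \cite{DMT}. The following is assumed in the whole paper.

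\begin{assumption}\label{ass}
The positive scale sequence $S_j$ increases strictly to infinity; we put $W_j=S_j-S_{j-1}$. The window $b_j\in C^1(\R)$ is supported in $\Lambda_j=[S_{j-1},S_{j+1}]$, and satisfies $b_j(S_j)=1$ and $|b_j'|\leq K_0/W_j$, with $K_0$ independent of $j$.
\end{assumption}

Standard needlets correspond to $S_j=B^j$, $B>1$. By an \emph{isotropic field} we mean a real, centred random element $f$ of $L^2(\Sd)$ whose law is $G$-invariant, with $\E\|f\|_2^2<\infty$. Its angular power spectrum is given by $\E f_\ell(x)^2=N_\ell C_\ell$. The needlet coefficients and their normalized versions are
\[
\beta_j(x)=\sum_{\ell}b_j(\ell)f_\ell(x),\qquad \hb_j(x)=\beta_j(x)/s_j,\qquad s_j^2=\E\beta_j(x)^2,
\]
with $\hb_j=0$ if $s_j=0$. If $x,y$ are at distance $\theta$, then \eqref{decay} gives
\begin{equation}\label{corr}
|\E\hb_j(x)\hb_j(y)|\leq C(1+S_{j-1}\sin\theta)^{-1/2}
\end{equation}
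for every spectrum. The results of \cite{BKMP,DMT} give much faster decay when the spectrum is regular.

A \emph{configuration} is a tuple $\bx=(x_1,\dots,x_k)$ of distinct points of $\Sd$. The coefficients are \emph{asymptotically independent at $\bx$}, along an infinite set $J$ of levels, if
\[
\E\prod_{i=1}^kF_i(\hb_j(x_i))-\prod_{i=1}^k\E F_i(\hb_j(x_i))\longrightarrow0\qquad(j\to\infty,\ j\in J)
\]
for all $F_1,\dots,F_k\in C_b(\R)$. They are \emph{asymptotically pairwise independent} if this holds at every pair $(y,y')$ with $y\neq\pm y'$.

\subsection{Main Results}

We call $\bx$ \emph{non-resonant} if its points are linearly independent and do not form an orthonormal basis of $\R^{d+1}$, and \emph{resonant} otherwise. Thus a triangle on $\mathbb S^2$ is non-resonant unless it lies on a great circle or has three sides of length $\pi/2$.

The local distribution of the coefficients is recorded by the random probability measures $M_j=dx\,\delta_{\hb_j(x)}$ on $\Sd\times\R$. Since $\E\|\hb_j\|_2^2\leq1$, their laws are tight. Every limit in law has the form $dx\,\nu_x$, where $\nu$ is a random probability kernel.

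\begin{theorem}[Independence property]\label{thm:ind}
\
\begin{enumerate}
\item[(i)] Let $f$ be any isotropic field, and let $M_j\to dx\,\nu_x$ in law along $J$. For every non-resonant $\bx$, the law of $(\hb_j(x_1),\dots,\hb_j(x_k))$ converges along $J$ to
\[
\E\int_G\nu_{gx_1}\otimes\dots\otimes\nu_{gx_k}\,dg .
\]
\item[(ii)] If the coefficients of an isotropic field are asymptotically pairwise independent along $J$, then they are asymptotically independent along $J$ at every non-resonant configuration.
\item[(iii)] Suppose that $W_j\to\infty$ and that $\bx$ is resonant. Then there are an isotropic field and a set $J$ along which the coefficients are asymptotically pairwise independent, but not asymptotically independent at $\bx$. If also $W_{j+1}=O(W_j)$, the field can be chosen with $C_\ell=\ell^{-\alpha}$, $\ell\geq1$, for any given $\alpha>d$.
\end{enumerate}
\end{theorem}

By part (iii), no system with diverging bandwidths guarantees joint independence at $d+2$ points. A weaker property survives, and it does depend on the bandwidth. We say that $\bx$ is \emph{in general position} if any $d+1$ or fewer of its points are linearly independent.

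\begin{theorem}[Nonlinear uncorrelation property]\label{thm:narrow}
Let $d$ be even. The following are equivalent.
\begin{enumerate}
\item[(a)] $S_{j+1}/S_j\to1$.
\item[(b)] For every isotropic field and every configuration of $k\leq2d$ points in general position, each subsequential limit in law $(\beta_1^*,\dots,\beta_k^*)$ of $(\hb_j(x_1),\dots,\hb_j(x_k))$ satisfies
\[
\E\left[\beta_i^*\mid\beta_m^*,\ m\neq i\right]=0,\qquad i=1,\dots,k .
\]
\end{enumerate}
If (a) fails, then (b) fails at the $d+2$ vertices of a regular simplex.
\end{theorem}

Both theorems rest on a deterministic one. We call $\bx$ \emph{weakly continuous} if, whenever $u_{i,n}\to u_i$ weak$^*$ in $L^\infty(\Sd)$ for each $i$,
\[
\prod_{i=1}^ku_{i,n}(gx_i)\longrightarrow\prod_{i=1}^ku_i(gx_i)\qquad\text{weak$^*$ in }L^\infty(G).
\]

\begin{theorem}[Weak continuity property]\label{thm:weak}
A configuration is weakly continuous if and only if it is non-resonant.
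\end{theorem}

\subsection{Discussion}

\begin{itemize}
\item Theorem \ref{thm:ind}(i) is a statement of conditional independence. The mixture cannot be removed, as one sees by multiplying a Gaussian field by an independent random constant. Parts (ii) and (iii) settle a spherical analogue of the question whether two-fold mixing implies multiple mixing, and the examples in (iii) are in the spirit of Ledrappier's \cite{Le}.

\item By \eqref{corr}, ordinary correlations between fixed non-antipodal points vanish in the limit for all bandwidths. Theorem \ref{thm:narrow} separates the two regimes. On $\mathbb S^2$, a standard needlet coefficient can remain correlated with the product of the coefficients at the other three vertices of a regular tetrahedron. For $S_j=(j+1)^2$, say, no isotropic field produces such a limit law. The parity of $d$ enters the positive statement through the hairy ball theorem.

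\item The closest results to Theorem \ref{thm:weak} that we know are those of DeCorte and Pikhurko \cite{DP} for two points and of Castro-Silva \cite{CS} for at most $d$ linearly independent points. The latter follows Bourgain's method \cite{Bo}, which moves one point while the others stay fixed. For $d+1$ independent points no such motion exists, so the method covers no triangle on $\mathbb S^2$. This is the main case of Theorem \ref{thm:weak}. The exception for orthonormal bases comes from the quadratic frame functions of Gleason's theorem \cite{Gl}.

\item Several ideas in the proofs have precedents. The link between weak continuity of products and the absence of resonant phases is due to Joly, M\'etivier and Rauch \cite{JMR}, for three vector fields in the plane. Local limits of oscillating functions are used in \cite{ABL,In}. Averaging over directions to discard continuous spectrum goes back to \cite{FKW}. Our summation over scales is a continuous version of the Lindeberg method for pairwise independent inputs \cite{Mo}. The regularity of measurable solutions of functional equations is a classical subject \cite{Ja}; here we must deal with an equation which holds only on a set of positive measure.

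\item The proofs use compactness. They concern fixed points and give no rates. We do not know whether (a) implies the conclusion of (b) for $k>2d$, or for odd $d$.
\end{itemize}

\subsection{Some Applications}

a) Let $x_1,\dots,x_n\in\mathbb S^2$ be in general position, with $n$ fixed, and put $T_j=n^{-1/2}\sum_i\hb_j(x_i)$. Assume that $S_{j+1}/S_j\to1$, that $s_j>0$, that the coefficients are asymptotically pairwise independent, and that $\sup_j\E|\hb_j(x)|^{4+\varepsilon}<\infty$ for some $\varepsilon>0$. By Theorem \ref{thm:narrow}, every monomial of degree at most four in which some point occurs exactly once has mean $o(1)$. Hence
\[
\mathrm{Cum}_q(T_j)=n^{1-q/2}\,\mathrm{Cum}_q(\hb_j(x_1))+o(1),\qquad q=3,4,
\]
as for an independent sample.

b) Consider the goodness-of-fit statistic $(2n)^{-1/2}\sum_i(\hb_j(x_i)^2-1)$ of \cite{DMT}, on a fixed design all of whose triples are non-resonant. Assume asymptotic pairwise independence and bounded moments of order $6+\varepsilon$. By Theorem \ref{thm:ind}(ii), its first three moments differ by $o(1)$ from those of an independent sample with the same marginals, for any bandwidth.

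c) If $\bx$ is non-resonant, then among the measurable subsets of $\Sd$ containing no rotated copy of $\bx$ there is one of largest measure. The argument of \cite{DP,CS} now applies to $d+1$ points. Let $u$ be a weak$^*$ limit of the indicators of a maximizing sequence. Theorem \ref{thm:weak} gives $\int\prod_iu(gx_i)\,dg=0$. The set of density points of $\{u>0\}$ therefore contains no copy of $\bx$, and its measure is at least $\int u$.

\subsection{Plan of the Paper}

Section \ref{sec:rig} solves a functional equation on $G$. Section \ref{sec:loc} shows that a correlation at a single scale produces a solution of this equation. Theorem \ref{thm:weak} and parts (i), (ii) of Theorem \ref{thm:ind} are proved in Section \ref{sec:ind}, and narrow bands are treated in Section \ref{sec:narrow}. The Appendix constructs the counterexamples.

\section{Rigidity Properties}\label{sec:rig}

Call $\bx$ \emph{separated} if $x_i\neq\pm x_m$ for $i\neq m$. The result of this section is the following.

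\begin{proposition}[Rigidity]\label{prop:rig}
Let $\bx$ be separated, and let $\varphi_1,\dots,\varphi_k:\Sd\to\R^q$ be measurable. Suppose that $\sum_i\varphi_i(gx_i)=0$ for all $g$ in a set $E_0$ of positive measure. Then there are polynomial maps $Q_i:\Sd\to\R^q$ such that
\begin{equation}\label{polyeq}
\sum_{i=1}^kQ_i(gx_i)=0\qquad\text{for all }g\in G,
\end{equation}
and $\varphi_i(gx_i)=Q_i(gx_i)$ for all $i$ on a subset of $E_0$ of positive measure. If $\bx$ is non-resonant, every polynomial solution of \eqref{polyeq} consists of constants.
\end{proposition}

The proof needs three lemmas.

\begin{lemma}\label{lem:res}
The matrices $\Gamma_\ell=(P_\ell(\langle x_i,x_m\rangle))_{i,m}$ are positive semidefinite, and $\Gamma_\ell c=0$ if and only if
\begin{equation}\label{resonance}
\sum_ic_iY(x_i)=0\qquad\text{for all }Y\in\mathcal H_\ell .
\end{equation}
They are nonsingular for all $\ell\geq1$ if and only if $\bx$ is non-resonant.
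\end{lemma}

\begin{proof}
The first assertion follows from $N_\ell\,c^T\Gamma_\ell c=\|\sum_ic_iZ_\ell(x_i,\cdot)\|_2^2$. A linear relation among the points gives \eqref{resonance} with $\ell=1$. An orthonormal basis gives it with $\ell=2$ and $c_i=1$, because $\mathcal H_2$ consists of the traceless quadratic forms.

Conversely, let the points be linearly independent, and let \eqref{resonance} hold with $c\neq0$ and $\ell\geq1$. If $z\in\mathbb C^{d+1}$ and $z\cdot z=0$, then $x\mapsto(x\cdot z)^\ell$ is harmonic. So the nonzero form $F(z)=\sum_ic_i(x_i\cdot z)^\ell$ vanishes on the zero set of $z\cdot z$. Since $d+1\geq3$, this quadratic form is irreducible, and hence it divides $F$.

If at most two $c_i$ are nonzero, $F$ is a product of linear forms, which is impossible. If $n\geq3$ of them are nonzero, then in the corresponding variables $x_i\cdot z$ the form $F$ defines a smooth Fermat hypersurface of $\mathbb{CP}^{n-1}$, so $F$ is irreducible. Therefore $\ell=2$ and $\sum_ic_ix_ix_i^T=\gamma\,\mathrm{Id}$ with $\gamma\neq0$. It follows that $n=k=d+1$ and that the Gram matrix of the points is $\gamma\operatorname{diag}(c_i)^{-1}$. They form an orthonormal basis.
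\end{proof}

\begin{lemma}\label{lem:pair}
Let $y\neq\pm y'$ and $r=1+1/(2d)$. Then
\[
\|u(gy)v(gy')\|_{L^r(G)}\leq C\|u\|_2\|v\|_2 .
\]
If $u_n\to u$ and $v_n\to v$ weakly in $L^2(\Sd)$, then $u_n(gy)v_n(gy')\to u(gy)v(gy')$ weakly in $L^r(G)$. In particular $(y,y')$ is weakly continuous.
\end{lemma}

\begin{proof}
By \eqref{FH} and \eqref{decay}, $|\int u(gy)v(gy')\,dg|\leq C\|u\|_{H^{-1/4}}\|v\|_{H^{-1/4}}$. Apply this to $|u|^r$ and $|v|^r$, first for bounded functions, and use the Sobolev embedding $L^{2/r}\subset H^{-1/4}$. This gives the inequality.

The embedding $L^2\subset H^{-1/4}$ is compact, so the integrals of the products converge. The same holds after inserting a weight $\phi(gy)\psi(gy')$ with $\phi,\psi$ continuous, and so, by the Stone--Weierstrass theorem, any continuous function of $(gy,gy')$. A general weight in $C(G)$ can be replaced by its average under right multiplication by the stabilizer of $(y,y')$, which is such a function. Finally, $C(G)$ is dense in $L^{r'}(G)$.
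\end{proof}

Let $\Sigma$ be the disjoint union of $k$ copies of $\Sd$, and let $\pi_i(g)$ be the point $gx_i$ in the $i$-th copy. For $D\subset\Sigma$ put $\mathcal N(D)=\bigcup_i\pi_i^{-1}D$. For $E\subset G$ let $m_E$ be the density of the measure $D\mapsto\sum_i|E\cap\pi_i^{-1}D|$ on $\Sigma$. All sets below are measurable.

\begin{lemma}\label{lem:prune}
Given $E\subset G$, $A\subset\Sigma$ and $\kappa>0$, there is $B\subset A$ such that $|E\cap\mathcal N(B)|\leq\kappa|B|$ and such that $E^*=E\setminus\mathcal N(B)$ satisfies
\[
|E^*\cap\mathcal N(D)|\geq\kappa|D|\qquad\text{for all }D\subset A\setminus B .
\]
In particular $m_{E^*}\geq\kappa$ almost everywhere on $A\setminus B$.
\end{lemma}

\begin{proof}
The class of sets $B\subset A$ satisfying the first inequality contains $\emptyset$ and is closed under increasing countable unions. By exhaustion it has an element $B$ which is maximal up to null sets. If $D$ violated the second inequality, then $|D|>0$ and $B\cup D$ would belong to the class. The last assertion follows from $\int_Dm_{E^*}\geq|E^*\cap\mathcal N(D)|$.
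\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rig}]
We shall show that the solutions on a suitable subset of $E_0$ form a finite-dimensional space, on which small rotations act.

\emph{Step 1: choice of the domain.} Regard the $\varphi_i$ as one function $\varphi$ on $\Sigma$. After shrinking $E_0$ and truncating, we may assume that $\varphi$ is bounded. Fix $\kappa>0$ with $2\kappa k<|E_0|$, and apply Lemma \ref{lem:prune} to $E_0$, $\Sigma$ and $2\kappa$. We obtain $A\subset\Sigma$ and $E\subset E_0$ with $|E|>0$, $\pi_i(E)\subset A$ and
\begin{equation}\label{expand}
|E\cap\mathcal N(D)|\geq2\kappa|D|\qquad\text{for all }D\subset A .
\end{equation}
Functions on subsets of $\Sigma$ are extended by zero. We say that $\psi$ is a \emph{solution on} a subset of $G$ if $\sum_i\psi\circ\pi_i=0$ almost everywhere on it. Let $\mathcal V\subset L^2(A;\R^q)$ be the closed space of solutions on $E$. It contains the restriction of $\varphi$, which we still call $\varphi$.

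For $h\in G$ put $\eta(h)=|E\setminus h^{-1}E|$, which tends to zero as $h\to\mathrm{Id}$. Apply Lemma \ref{lem:prune} to $E\cap h^{-1}E$, $A$ and $\kappa$. Call the resulting sets $B_h$ and $E_h$, and let $A_h=A\setminus B_h$. By \eqref{expand},
\[
2\kappa|B_h|\leq|E\cap\mathcal N(B_h)|\leq\eta(h)+\kappa|B_h| .
\]
Thus
\begin{equation}\label{stable}
|B_h|\leq\eta(h)/\kappa,\qquad|E\setminus E_h|\leq2\eta(h),\qquad\pi_i(E_h)\subset A_h,\qquad m_{E_h}\geq\kappa\text{ on }A_h .
\end{equation}

\emph{Step 2: stability of the solution space.} Let $h_n\to\mathrm{Id}$, and let $\psi_n\in L^2(A_{h_n};\R^q)$ be solutions on $E_{h_n}$, of norm one, converging weakly to $\psi$. We claim that $\psi\in\mathcal V\setminus\{0\}$. By \eqref{stable}, $1_{E_{h_n}}\to1_E$ in measure, so the equation passes to the limit and $\psi\in\mathcal V$. Moreover,
\[
0=\int_{E_{h_n}}\Big|\sum_i\psi_n\circ\pi_i\Big|^2\geq\kappa+\sum_{i\neq m}\int_{E_{h_n}}\langle\psi_n\circ\pi_i,\psi_n\circ\pi_m\rangle .
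\]
If $\psi=0$, the last sum tends to zero by Lemma \ref{lem:pair}, since $1_{E_{h_n}}\to1_E$ in $L^{r'}$. This contradiction proves the claim.

Taking $h_n=\mathrm{Id}$, we see that $\mathcal V$ contains no infinite orthonormal sequence, so $\dim\mathcal V<\infty$. Also, for $h$ near the identity, every solution on $E_h$ in $L^2(A_h;\R^q)$ is the restriction of an element of $\mathcal V$. Otherwise we could choose the $\psi_n$ orthogonal to these restrictions, and a weak limit would be a nonzero element of $\mathcal V$ orthogonal to $\mathcal V$.

\emph{Step 3: a representation.} Since $\dim\mathcal V<\infty$, there is $\eta_0>0$ such that
\begin{equation}\label{unique}
\|\psi\|_2\leq2\|\psi1_{A\setminus D}\|_2\qquad\text{for }\psi\in\mathcal V,\ |D|\leq\eta_0 .
\end{equation}
If $\psi\in\mathcal V$, then $\psi(h\,\cdot)$ is a solution on $E_h$, because $hE_h\subset E$. For $h$ near the identity there is therefore a unique $T_h\psi\in\mathcal V$ which agrees with $\psi(h\,\cdot)$ on $A_h$. The map $T_h$ is linear, and \eqref{unique} gives $\|T_h\psi-\psi\|_2\leq2\|\psi(h\,\cdot)-\psi\|_2\to0$ as $h\to\mathrm{Id}$.

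Both $T_{h'}T_h\psi$ and $T_{hh'}\psi$ equal $\psi(hh'\,\cdot)$ on $A_{h'}\cap h'^{-1}A_h\cap A_{hh'}$. For $h,h'$ near the identity, the complement of this set in $A$ has measure at most $\eta_0$. Hence $T_{hh'}=T_{h'}T_h$. So $T$ is a continuous local anti-homomorphism from $G$ to $GL(\mathcal V)$. It extends to a real-analytic anti-homomorphism on the simply connected group $\mathrm{Spin}(d+1)$, which we identify with $G$ near the identity.

\emph{Step 4: polynomials.} Fix Borel representatives of a basis of $\mathcal V$, so that evaluation at a point is a linear map on $\mathcal V$. For each $h$ near the identity, almost every $g\in E_h$ satisfies
\[
hg\in E,\qquad\varphi_i(hgx_i)=(T_h\varphi)(\pi_i(g))\quad\text{for all }i .
\]
These conditions are jointly measurable in $(h,g)$. By Fubini's theorem, they hold for one $g=g_0$ and all $h$ in a set $\mathcal O$ of positive measure. Put $p_i=g_0x_i$ and $\widetilde Q_i(h)=(T_h\varphi)(\pi_i(g_0))$. This function is analytic on $\mathrm{Spin}(d+1)$, its translates span a finite-dimensional space, and it equals $\varphi_i(hp_i)$ on $\mathcal O$.

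Let $X$ be a skew matrix with $Xp_i=0$. For almost every $h\in\mathcal O$ there are arbitrarily small $s\neq0$ with $he^{sX}\in\mathcal O$, and then $\widetilde Q_i(he^{sX})=\widetilde Q_i(h)$. The derivative of $\widetilde Q_i$ along $X$ thus vanishes on a set of positive measure, hence everywhere. The stabilizer $\mathrm{Spin}(d)$ of $p_i$ is connected, so $\widetilde Q_i(h)=Q_i(hp_i)$ for a function $Q_i$ on $\Sd$. The rotations of $Q_i$ span a finite-dimensional space, so $Q_i$ is a polynomial. On $\mathcal Og_0\subset E_0$ we have $Q_i(gx_i)=\varphi_i(gx_i)$, and \eqref{polyeq} follows by analyticity.

Finally, \eqref{polyeq} and \eqref{FH} give $\sum_\ell\sum_{i,m}(\Gamma_\ell)_{im}\langle(Q_i)_\ell,(Q_m)_\ell\rangle=0$. If $\bx$ is non-resonant, Lemma \ref{lem:res} forces $(Q_i)_\ell=0$ for all $\ell\geq1$.
\end{proof}

\section{Local Spectral Properties}\label{sec:loc}

Let $\g$ be the space of skew matrices of order $d+1$, with inner product $\frac12\operatorname{tr}(X^TY)$ and an orthonormal basis $(Y_a)$. Put $D_au(p)=\frac{d}{ds}u(e^{sY_a}p)|_{s=0}$, so that $\Delta=\sum_aD_a^2$. For $p\in\Sd$ let
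\[
\mathfrak k_p=\{Y\in\g:Yp=0\},\qquad\mathfrak m_p=\mathfrak k_p^\perp=\{\xi p^T-p\xi^T:\xi\perp p\} .
\]
For $L\in\mathfrak m_p$ and $Y\in\g$ we have $\langle L,Y\rangle=\langle Lp,Yp\rangle$. In particular $|L|=|Lp|$.

In this section $\bx$ is separated, $\lambda_n\to\infty$, and $v_{1,n},\dots,v_{k,n}$ are real smooth functions on $\Sd$ with
\begin{equation}\label{scale}
\|v_{i,n}\|_{H^s}\leq C_s\lambda_n^s,\qquad s=0,1,2,\dots
\end{equation}
We magnify them around $p$ by setting $U^p_{i,n}(Y)=v_{i,n}(e^{Y/\lambda_n}p)$. This is an element of the Polish space $\mathcal X=C^\infty(\g)$, on which $\g$ acts by the shifts $\tau_YU=U(\cdot+Y)$.

By \eqref{scale}, each derivative of $U^p_{i,n}$ is bounded in $L^2(dp)$, uniformly in $n$ and locally uniformly in $Y$. Sobolev embedding then shows that the laws of $(g,U_{1,n}^{gx_1},\dots,U_{k,n}^{gx_k})$ under $dg$ are tight. We pass to a subsequence along which they converge. Write the limit as $dg\,\mathbb P_g$, the expectation under $\mathbb P_g$ as $\E_g$, and the coordinates on $\mathcal X^k$ as $U_1,\dots,U_k$. The law of $(p,U^p_{i,n})$ under $dp$ then converges as well, to a measure $dp\,\rho_{i,p}$.

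\begin{lemma}\label{lem:limit}
For almost every $g$, the following hold under $\mathbb P_g$.
\begin{enumerate}
\item[(i)] $U_i$ has law $\rho_{i,gx_i}$, and $\E_gU_i(0)^2<\infty$.
\item[(ii)] If $(x_i)_{i\in I}$ is weakly continuous, then the $U_i$, $i\in I$, are independent.
\item[(iii)] $\mathbb P_g$ is invariant under the simultaneous shifts $\tau_Y$, $Y\in\g$.
\item[(iv)] Almost surely, $\tau_YU_i=U_i$ for all $Y\in\mathfrak k_{gx_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Phi_i\in C_b(\mathcal X)$, the functions $p\mapsto\Phi_i(U^p_{i,n})$ converge weak$^*$ to $p\mapsto\rho_{i,p}(\Phi_i)$. If $(x_i)_{i\in I}$ is weakly continuous, testing against $w\in C(G)$ gives
\[
\E_g\prod_{i\in I}\Phi_i(U_i)=\prod_{i\in I}\rho_{i,gx_i}(\Phi_i)\qquad\text{for almost every }g .
\]
Using a countable determining class, we get (ii) and, for singletons, the first part of (i). The second part is Fatou's lemma.

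For bounded $Y,Y'$ we have $e^{Y'/\lambda}e^{Y/\lambda}=e^{(Y'+Y+O(1/\lambda))/\lambda}$, and the error is also $O(1/\lambda)$ after differentiation. By tightness, the distance in $\mathcal X$ between $U_{i,n}^{e^{Y/\lambda_n}p}$ and $\tau_YU^p_{i,n}$ therefore tends to zero in measure, uniformly for bounded $Y$. For $Y\in\mathfrak k_p$ the first function is $U^p_{i,n}$, which gives (iv). The substitution $g\mapsto e^{Y/\lambda_n}g$ preserves $dg$. This gives (iii) for a countable dense set of $Y$, and then for all $Y$ by continuity.
\end{proof}

By (iii), the shifts form a strongly continuous unitary group on $L^2(\mathbb P_g)$. Each $V\in L^2(\mathbb P_g)$ thus has a spectral measure on $\g$ and an orthogonal decomposition
\begin{equation}\label{decomp}
V=V^c+\sum_LV^L,\qquad V^L\circ\tau_Y=e^{\mathrm i\langle L,Y\rangle}V^L .
\end{equation}
Here $L$ runs over the atoms of the spectral measure, and $V^c$ corresponds to its non-atomic part. By the mean ergodic theorem, $V^L$ is the $L^2$ limit of the averages of $e^{-\mathrm i\langle L,Y\rangle}V\circ\tau_Y$ over large balls. So $V^L$ is bounded if $V$ is bounded, and $V^L,V^c$ are functions of $U_i$ if $V$ is.

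Fix $F_2,\dots,F_k\in C_b(\R)$, and put $V_1=U_1(0)$ and $V_i=F_i(U_i(0))$ for $i\geq2$. By (i), the spectral measure $\sigma_{i,p}$ of $V_i$ depends only on $p=gx_i$, and it does so measurably. By (iv), it is carried by $\mathfrak m_p$.

\begin{proposition}\label{prop:atoms}
Suppose that
\begin{enumerate}
\item[(S)] for every $i$ there are a set $I\ni i$ and a matrix $X\in\g$ such that $(x_m)_{m\in I}$ is weakly continuous, $Xx_m=0$ for $m\notin I$, and $Xx_i\neq0$.
\end{enumerate}
Let $w\in C(G)$, and assume that
\begin{equation}\label{form}
\int_Gw(g)\,v_{1,n}(gx_1)\prod_{i\geq2}F_i(v_{i,n}(gx_i))\,dg
\end{equation}
does not tend to zero along our subsequence. Then \eqref{polyeq} has a polynomial solution $Q_i:\Sd\to\g$ such that $Q_1(p)$ is an atom of $\sigma_{1,p}$ for all $p$ in a set of positive measure.
\end{proposition}

\begin{proof}
The integrands are bounded in $L^2(G)$, so \eqref{form} converges to $\int w(g)\E_g\prod_iV_i\,dg$. Thus $\E_g\prod_iV_i\neq0$ on a set of positive measure. We claim that, for almost every $g$ and each $i$,
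\begin{equation}\label{kill}
\E_g\Big[V_i^c\prod_{m\neq i}V_m'\Big]=0
\end{equation}
whenever each $V'_m$ is a complex function of $U_m$, square integrable if $m=1$ and bounded if $m\geq2$.

Take $I$ and $X$ from (S), put $p=gx_i$ and $Y=gXg^{-1}$, and consider the flow $(\tau_{sY})_{s\in\R}$. For this flow, the spectral measure of $V_i^c$ is the image of the non-atomic part $\sigma^c_{i,p}$ under $L\mapsto\langle Lp,gXx_i\rangle$. The sum of the squared masses of its atoms equals
\[
(\sigma_{i,p}^c\otimes\sigma_{i,p}^c)\{(L,L'):\langle(L-L')p,\,gXx_i\rangle=0\} .
\]
Given $gx_i=p$, the vector $gXx_i$ is uniformly distributed on a sphere of positive radius in $p^\perp$, a space of dimension $d\geq2$. The conditional mean of the last display is therefore $(\sigma^c_{i,p}\otimes\sigma^c_{i,p})\{L=L'\}=0$. So for almost every $g$ the spectral measure of $V_i^c$ for the flow has no atoms.

By Lemma \ref{lem:limit}(ii), the factors of \eqref{kill} with index in $I$ are independent. Their product is in $L^2$, and its spectral measure for the flow is the convolution of theirs. This has no atoms, so the product is orthogonal to all invariant functions of the flow. The product of the remaining factors is in $L^2$, and it is invariant by Lemma \ref{lem:limit}(iv). This proves \eqref{kill}.

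Now insert \eqref{decomp} successively for $V_1,\dots,V_k$, and use \eqref{kill} each time. For almost every $g$ with $\E_g\prod_iV_i\neq0$, we find atoms $L_i$ of $\sigma_{i,gx_i}$ with $\E_g\prod_iV_i^{L_i}\neq0$. Shift invariance then forces $\sum_iL_i=0$.

The atoms of a measurable family of finite measures can be listed by countably many measurable functions \cite[Chapter 1]{Ka}. Hence there are measurable $\varphi_i:\Sd\to\g$ and a set of $g$ of positive measure on which $\varphi_i(gx_i)$ is an atom of $\sigma_{i,gx_i}$ and $\sum_i\varphi_i(gx_i)=0$. Proposition \ref{prop:rig} completes the proof.
\end{proof}

\section{Independence Properties}\label{sec:ind}

We first treat a single scale, and then sum over all scales with the heat semigroup.

\begin{lemma}\label{lem:single}
Let $\bx$ be non-resonant, with $k\geq2$. Let the $v_{i,n}$ be uniformly bounded and satisfy \eqref{scale}. Suppose that $v_{1,n}=\lambda_n^{-1}D_a\widetilde v_n$ with $\|\widetilde v_n\|_\infty\leq1$. Then $\int w(g)\prod_iv_{i,n}(gx_i)\,dg\to0$ for every $w\in C(G)$.
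\end{lemma}

\begin{proof}
Condition (S) holds with any pair $I\ni i$. Indeed, pairs are weakly continuous by Lemma \ref{lem:pair}, and the other $k-2$ points span a subspace of codimension at least two which does not contain $x_i$.

If the conclusion fails, pass to a subsequence on which the integrals stay away from zero. Apply Proposition \ref{prop:atoms}, with $F_i$ equal to the identity on a large interval. By Proposition \ref{prop:rig}, $Q_1$ is a constant $L$. Thus $L$ is an atom of $\sigma_{1,p}$ for a set of $p$ of positive measure.

We have $U^p_{1,n}(sY_a)=\frac{d}{ds}\widetilde v_n(e^{sY_a/\lambda_n}p)$. In the limit, $|\int_0^RV_1\circ\tau_{sY_a}\,ds|\leq2$ almost surely, for all $R>0$. Projecting onto the invariant functions gives $R\|V_1^0\|_2\leq2$. So $0$ is not an atom, and $L\neq0$. But a nonzero element of $\mathfrak m_p$ has rank two and contains $p$ in its range. All the points $p$ above thus lie on one great circle, a null set. This is a contradiction.
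\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
If $\bx$ is resonant, take $c\neq0$ and $\ell\geq1$ as in \eqref{resonance}, and a real $Y\in\mathcal H_\ell\setminus\{0\}$. The functions $u_{i,n}=e^{\mathrm inc_iY}$ satisfy $\prod_iu_{i,n}(gx_i)=1$. A non-constant analytic function has an absolutely continuous distribution, so $u_{i,n}\to0$ weak$^*$ when $c_i\neq0$, by the Riemann--Lebesgue lemma. Hence $\bx$ is not weakly continuous. (By multilinearity, real and complex functions give the same notion.)

Now let $\bx$ be non-resonant, with $k\geq2$, and fix $w\in C^\infty(G)$. Constants below depend only on $\bx$ and $w$. For real $u_i$ with $\|u_i\|_\infty\leq1$, put
\[
u_i^t=e^{t\Delta}u_i,\qquad\mathcal I(t)=\int_Gw(g)\prod_iu_i^t(gx_i)\,dg .
\]
For $T>0$ the operator $e^{T\Delta}$ is compact on $L^2$ and contractive on $L^\infty$. It is therefore enough to prove that
\begin{equation}\label{goal}
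\sup_{u_1,\dots,u_k}|\mathcal I(T)-\mathcal I(0)|\longrightarrow0\qquad\text{as }T\to0 .
\end{equation}

Let the $D_a$ act on functions on $G$ through left multiplication, and write $\Delta=\sum_aD_a^2$ there too. The product rule and integration by parts give
\[
\mathcal I'(t)=\int_G\Delta w\prod_iu_i^t(gx_i)\,dg-2\sum_{i<m}\sum_a\int_Gw\,D_au_i^t(gx_i)\,D_au_m^t(gx_m)\prod_{l\neq i,m}u_l^t(gx_l)\,dg .
\]
The first term is $O(1)$. After relabelling, each of the other integrals has the form
\[
\Theta(t)=\int_G\omega_t(g)\,D_au_1^t(gx_1)\,D_au_2^t(gx_2)\,dg,\qquad\omega_t(g)=w(g)\prod_{l\geq3}u_l^t(gx_l) .
\]
For $t\leq1$ we have the standard bounds $\|\nabla u_i^t\|_\infty\leq Ct^{-1/2}$ and $\|u_i^t\|_{H^s}\leq C_st^{-s/2}$. Lemma \ref{lem:single}, applied along arbitrary sequences with $\lambda=t^{-1/2}$, gives
\[
\delta(T):=\sup_{0<t\leq T}\ \sup_{u_1,\dots,u_k}t\,|\Theta(t)|\longrightarrow0\qquad\text{as }T\to0 .
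\]
The resulting bound on $\Theta$ is not integrable at zero, so we use it only at the scales which carry appreciable energy.

Let $\mathcal E(t)=\sum_i\|\nabla u_i^t\|_2^2$, so that $\int_0^\infty\mathcal E\leq k/2$. Fix $K>1$, $\eta>0$ and $T\leq1/K$, and let $\mathcal T=\{t>0:\int_t^{Kt}\mathcal E>\eta\}$. By Fubini's theorem, $\int_{\mathcal T}dt/t\leq k\log K/(2\eta)$. Hence
\begin{equation}\label{bad}
\int_{(0,T)\cap\mathcal T}|\Theta(t)|\,dt\leq\delta(T)\,\frac{k\log K}{2\eta} .
\end{equation}

For $t\notin\mathcal T$, expansion in spherical harmonics gives
\[
\|u_l^t-u_l^{Kt}\|_2^2\leq\|u_l^t\|_2^2-\|u_l^{Kt}\|_2^2\leq2\eta .
\]
All these functions are bounded and $r'\geq2$, so $\|\omega_t-\omega_{Kt}\|_{L^{r'}}\leq C\eta^{1/r'}$. By Lemma \ref{lem:pair}, replacing $\omega_t$ by $\omega_{Kt}$ in $\Theta(t)$ costs at most $C\eta^{1/r'}\mathcal E(t)$.

After this replacement, choose $X\in\g$ with $Xx_2=0$ and $Xx_1\neq0$. Scale it so that the sine of the angle between $x_1$ and $e^{sX}x_1$ is at least $c|s|$ for $|s|\leq1$, with $c>0$. Put $h=K^{1/4}t^{1/2}\leq1$, substitute $ge^{sX}$ for $g$, and average over $0\leq s\leq h$. The factor at $x_2$ is unchanged, and $\omega_{Kt}$ changes by at most $Ch(Kt)^{-1/2}=CK^{-1/4}$. The Cauchy--Schwarz inequality gives, for $t\in(0,T)\setminus\mathcal T$,
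\begin{equation}\label{good}
|\Theta(t)|\leq C(\eta^{1/r'}+K^{-1/4})\,\mathcal E(t)+C\,\mathcal E(t)^{1/2}\mathcal A(t)^{1/2},
\end{equation}
where
\[
\mathcal A(t)=\int_G\Big|\frac1h\int_0^hD_au_1^t(ge^{sX}x_1)\,ds\Big|^2dg .
\]
Since $D_a$ preserves each $\mathcal H_\ell$, \eqref{FH} and \eqref{decay} imply
\[
\mathcal A(t)\leq C\sum_{\ell\geq1}(\ell K^{1/4}t^{1/2})^{-1/2}\mu_\ell e^{-2t\mu_\ell}\|(u_1)_\ell\|_2^2,\qquad\text{and so}\qquad\int_0^T\mathcal A(t)\,dt\leq CK^{-1/8} .
\]
Combining this with \eqref{bad} and \eqref{good}, we obtain
\[
\int_0^T|\Theta(t)|\,dt\leq\delta(T)\,\frac{k\log K}{2\eta}+C(\eta^{1/r'}+K^{-1/16}),
\]
uniformly in the $u_i$. Let $T\to0$, and then $\eta\to0$ and $K\to\infty$. Since $\mathcal I$ is continuous at zero, \eqref{goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}(i) and (ii)]
Fix $F_1,\dots,F_k\in C_b(\R)$. On the probability measures $M=dx\,\nu_x$ with uniform first marginal, define
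\[
\Psi(M)=\int_G\prod_i\nu_{gx_i}(F_i)\,dg .
\]
Weak convergence of such measures implies weak$^*$ convergence of the functions $x\mapsto\nu_x(F_i)$. So the bounded functional $\Psi$ is continuous, by Theorem \ref{thm:weak}. By isotropy, $\E\prod_iF_i(\hb_j(x_i))=\E\Psi(M_j)$, and this converges to $\E\Psi(dx\,\nu_x)$. Part (i) follows.

For (ii), it suffices to consider subsets of $J$ along which $M_j$ converges in law. Let $F\in C_b(\R)$ and $u(x)=\nu_x(F)$. Part (i) for pairs and the hypothesis give
\[
\E\int_Gu(gy)u(gy')\,dg=\Big(\E\int u\Big)^2\qquad\text{for }y\neq\pm y' .
\]
Let $y'\to y$. Translations are continuous in $L^2(G)$, so $\E\int u^2=(\E\int u)^2$. Thus $u$ equals a deterministic constant, almost surely and almost everywhere. The limit law in (i) is then a product measure.
\end{proof}

\section{Uncorrelation Properties in Narrow Bands}\label{sec:narrow}

Theorem \ref{thm:weak} allows larger sets $I$ in condition (S). We can therefore use Proposition \ref{prop:atoms} a second time, now for resonant configurations.

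\begin{proof}[Proof of Theorem \ref{thm:narrow}, (a) implies (b)]
We first verify (S). Given $i$, choose $I\ni i$ with $\max(1,k-d+1)\leq d+1$ elements. Its points are linearly independent. If they form an orthonormal basis, exchange one of them, other than $x_i$, with a point outside $I$. The new set is not orthonormal, because $\bx$ is separated. So we may take $(x_m)_{m\in I}$ non-resonant, and hence weakly continuous. At most $d-1$ points lie outside $I$. Their span has codimension at least two and does not contain $x_i$, so the required $X$ exists.

Fix $R>0$ and $F_2,\dots,F_k\in C_b(\R)$. Let $\varepsilon_j(R)$ be the supremum of
\[
\Big|\int_Gv(gx_1)\prod_{i\geq2}F_i(v(gx_i))\,dg\Big|
\]
over all real $v\in\bigoplus_{\ell\in\Lambda_j}\mathcal H_\ell$ with $\|v\|_2\leq R$. We claim that $\varepsilon_j(R)\to0$.

If not, choose levels $j_n\to\infty$ and functions $v_n$ for which the integrals stay away from zero. Put $\lambda_n=S_{j_n}$ and $v_{i,n}=v_n$. By (a), condition \eqref{scale} holds and
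\[
\|(1+\lambda_n^{-2}\Delta)v_n\|_2\longrightarrow0 .
\]
The Euclidean Laplacian $\Delta_\g$ satisfies $\Delta_\g U^p_{1,n}(0)=\lambda_n^{-2}\Delta v_n(p)$. In the limit of Section \ref{sec:loc} we thus have $(1+\Delta_\g)U_1(0)=0$ almost surely. By shift invariance, $(1+\Delta_\g)U_1=0$ on all of $\g$. The function $Y\mapsto\E_gU_1(Y)U_1(0)$ solves the same equation in the sense of distributions. So, for almost every $p$, the measure $\sigma_{1,p}$ is carried by the unit sphere of $\mathfrak m_p$.

Proposition \ref{prop:atoms} now gives a polynomial map $Q_1:\Sd\to\g$ with $|Q_1(p)p|^2=1$ on a set of positive measure, and hence on the whole sphere. Since $Q_1(p)$ is skew, $p\mapsto Q_1(p)p$ is a continuous unit tangent field on $\Sd$. For even $d$ there is no such field. This proves the claim.

By isotropy and $\E\|\hb_j\|_2^2\leq1$,
\[
\Big|\E\,\hb_j(x_1)\prod_{i\geq2}F_i(\hb_j(x_i))\Big|\leq\varepsilon_j(R)+C\,\E\big[\|\hb_j\|_21_{\{\|\hb_j\|_2>R\}}\big]\leq\varepsilon_j(R)+\frac CR .
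\]
Let $j\to\infty$ and then $R\to\infty$. The variables $\hb_j(x_1)$ are uniformly integrable, so every limit law satisfies $\E\,\beta_1^*\prod_{i\geq2}F_i(\beta_i^*)=0$. This gives (b) for $i=1$, and the other cases follow by relabelling.
\end{proof}

\section{Appendix: Explicit Construction of the Counterexamples}

By Assumption \ref{ass}, $b_j\geq1/2$ on the interval
\[
\Lambda_j'=\big[S_j-W_j/(2K_0),\ S_j+W_j/(2K_0)\big]\subset\Lambda_j .
\]
In both constructions $J=\{j_n\}$ is a set of large levels with disjoint bands $\Lambda_{j_n}$, and $\mathcal R$ is a uniformly distributed random rotation. We use the following consequence of the Riemann--Lebesgue lemma. If $\phi$ is a real-analytic function of mean zero on $G$, then
\begin{equation}\label{RL}
\lim_{\lambda\to\infty}\E e^{\mathrm i\lambda\phi(\mathcal R)}=\begin{cases}1&\text{if }\phi\equiv0,\\0&\text{otherwise.}\end{cases}
\end{equation}
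In the second case the limit is also zero after inserting a bounded weight.

\begin{proof}[Proof of Theorem \ref{thm:ind}(iii)]
We filter a white noise whose intensity oscillates with resonant phases.

\emph{Step 1: the spectrum.} For $j=j_n$ put $q_\ell=s_j^{-1}b_j(\ell)(N_\ell C_\ell)^{1/2}$, so that $\sum_\ell q_\ell^2=1$. We need a spectrum with $\sum N_\ell C_\ell<\infty$ and
\begin{equation}\label{slow}
\sum_\ell(q_{\ell+1}-q_\ell)^2\longrightarrow0\qquad\text{as }n\to\infty .
\end{equation}
In general, take $C_\ell=0$ outside the intervals $\Lambda'_{j_n}$, and on each of them make $b_{j_n}(\ell)^2N_\ell C_\ell$ a sufficiently small positive constant. The sum in \eqref{slow} is then $O(1/W_j)$.

If $W_{j+1}=O(W_j)$, we can instead take $C_0=0$ and $C_\ell=\ell^{-\alpha}$. In this case $S_{j+1}=O(S_j)$ and the windows are uniformly bounded. Also, $N_\ell C_\ell$ is comparable to $S_j^{d-1-\alpha}$ on $\Lambda_j$, and $s_j^2\geq cW_jS_j^{d-1-\alpha}$. So \eqref{slow} has $O(W_j)$ nonzero terms, each of size $O(W_j^{-3})$.

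Let $K_n(x,y)=\sum_\ell q_\ell N_\ell^{-1/2}Z_\ell(x,y)$, so that $\int K_n(x,y)^2\,dy=1$. The three-term recurrence for the orthonormal Gegenbauer polynomials has zero diagonal and off-diagonal coefficients $\theta_\ell\to1/2$. By \eqref{slow},
\begin{equation}\label{conc}
\epsilon_n^2:=\int|x-y|^2K_n(x,y)^2\,dy=2-4\sum_\ell\theta_\ell q_\ell q_{\ell+1}\longrightarrow0 .
\end{equation}

\emph{Step 2: the field.} Take $c\neq0$ and a degree as in \eqref{resonance}, and a nonzero real spherical harmonic $Y$ of that degree. Let $\mathcal C=\{|c_i|:c_i\neq0\}$, and choose $\lambda_n\to\infty$ with $\lambda_n\epsilon_n\to0$. Define $a_n>0$ by
\[
a_n(y)^2=z_n^{-1}\Big(1+\frac1{2k}\sum_{\gamma\in\mathcal C}\cos\big(\lambda_n\gamma Y(\mathcal Ry)\big)\Big),
\]
where $z_n$ is chosen so that $\E a_n(y)^2=1$. By \eqref{RL}, $z_n\to1$. The function $a_n$ is uniformly bounded, with Lipschitz constant $O(\lambda_n)$.

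Let $\zeta$ be a Gaussian white noise on $\Sd$, independent of $\mathcal R$. Set
\[
f_\ell(x)=C_\ell^{1/2}\int Z_\ell(x,y)\,a_n(y)\,\zeta(dy)\qquad\text{for }\ell\in\Lambda_{j_n},
\]
and use the same formula without $a_n$ for the other $\ell$. Then $f=\sum_\ell f_\ell$ is an isotropic field with spectrum exactly $(C_\ell)$. By \eqref{conc},
\[
\hb_{j_n}(x)=\int K_n(x,y)a_n(y)\,\zeta(dy)=a_n(x)\int K_n(x,y)\,\zeta(dy)+O_{L^2}(\lambda_n\epsilon_n) .
\]
At distinct points, the last Gaussian integrals have unit variances and, again by \eqref{conc}, covariances tending to zero. They are independent of $\mathcal R$.

\emph{Step 3: the limit law.} Let $y_1,\dots,y_m$ be distinct points, and consider the torus-valued vector $(e^{\mathrm i\lambda_n\gamma Y(\mathcal Ry_i)})_{\gamma,i}$. Each of its Fourier coefficients has the form $\E\exp(\mathrm i\lambda_n\sum_it_iY(\mathcal Ry_i))$ with real $t_i$, and converges by \eqref{RL}. So $(\hb_{j_n}(y_i))_i$ converges in law to $(\beta_i^*)_i=(a_i^*\xi_i)_i$. Here $(a_i^*)$ is the limit in law of $(a_n(y_i))$, and the $\xi_i$ are independent standard Gaussian variables, independent of $(a_i^*)$.

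For a pair $y_1\neq\pm y_2$, Lemma \ref{lem:res} and \eqref{FH} show that $t_1Y(gy_1)+t_2Y(gy_2)$ vanishes identically only if $t_1=t_2=0$. The limiting Fourier coefficients therefore factorize, and the needlet coefficients are asymptotically pairwise independent along $J$.

At $\bx$, let $I=\{i:c_i\neq0\}$. We have $\E[(\beta_i^*)^2-1]=0$ for each $i$, whereas
\[
\E\prod_{i\in I}\big((\beta_i^*)^2-1\big)=\lim_n\E\prod_{i\in I}\Big(\frac1{2k}\sum_{\gamma\in\mathcal C}\cos\big(\lambda_n\gamma Y(\mathcal Rx_i)\big)\Big)\geq(4k)^{-\operatorname{card}I} .
\]
Indeed, the product is a combination of exponentials with positive coefficients. Each has a nonnegative limiting mean by \eqref{RL}, and the one with phase $\sum_ic_iY(\mathcal Rx_i)\equiv0$ has mean one. So the $\beta_i^*$ are not independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:narrow}, failure of (b) when (a) fails]
If (a) fails, we can choose $J$ so that $W_j\geq cS_j$ on $J$, for some $c>0$. Put $\lambda_n=S_{j_n}$. Take $\chi\in C_c(\R)$ with $\chi\geq0$ and $\chi(1)=1$. We choose its support so close to $1$ that $\chi(\mu_\ell/\lambda_n^2)\neq0$ implies $\ell\in\Lambda'_{j_n}$, after discarding finitely many $n$.

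Let $x_1,\dots,x_k$, with $k=d+2\leq2d$, be the vertices of a regular simplex. Up to a factor, their only linear relation is $\sum_ix_i=0$, so they are in general position. Since $k$ is even, the normalized sum $e$ of half of the vertices satisfies $\langle x_i,e\rangle^2=1/(d+1)$ for every $i$. Hence the function $\phi(x)=(1+1/d)^{1/2}\langle x,e\rangle$ has spherical gradient of length one at every vertex. Define
\[
v_n=\chi(-\lambda_n^{-2}\Delta)\cos(\lambda_n\phi),\qquad A=\chi(|\nabla\phi|^2) .
\]
We have
\begin{equation}\label{wkb}
\|v_n-A\cos(\lambda_n\phi)\|_2\longrightarrow0 .
\end{equation}
To see this, note that for $z\notin\R$ direct differentiation gives
\[
(-\lambda^{-2}\Delta-z)\,\frac{e^{\pm\mathrm i\lambda\phi}}{|\nabla\phi|^2-z}=e^{\pm\mathrm i\lambda\phi}+O(1/\lambda) .
\]
This proves \eqref{wkb} with $\chi$ replaced by $s\mapsto(s-z)^{-1}$, and these functions span a dense subspace of $C_0(\R)$.

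Now let
\[
f(x)=\sum_n2^{-n}\sum_{\ell\in\Lambda'_{j_n}}b_{j_n}(\ell)^{-1}(v_n)_\ell(\mathcal Rx) .
\]
This is an isotropic field, and $\hb_{j_n}(x)=v_n(\mathcal Rx)/\|v_n\|_2$, where $\|v_n\|_2\to\gamma:=\|A\|_2/\sqrt2>0$. By \eqref{wkb}, the limits in law $(\beta_i^*)$ along subsets of $J$ are those of the uniformly bounded vectors
\[
\big(\gamma^{-1}A(\mathcal Rx_i)\cos(\lambda_n\phi(\mathcal Rx_i))\big)_{i\leq k} .
\]
Expand the product of the cosines into exponentials. The phase $\sum_i\pm\phi(gx_i)$ vanishes identically exactly when all signs agree. By \eqref{RL},
\[
\E\prod_{i=1}^k\beta_i^*=2^{1-k}\gamma^{-k}\int_G\prod_{i=1}^kA(gx_i)\,dg .
\]
The integrand is continuous, nonnegative, and equal to one at the identity, so the integral is positive. Therefore $\E[\beta_1^*\mid\beta_2^*,\dots,\beta_k^*]$ does not vanish.
\end{proof}

\end{document}
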